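\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,cite}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Folk Theorem for Mean Field Games of Fully Coupled Forward-Backward Stochastic Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider large-population games in which each state solves a scalar linear forward-backward stochastic differential equation (FBSDE) with independent additive noise. Strategies depend only on the history of the forward states. We show that approximate Nash equilibria need not converge to mean field equilibria once the backward states enter the forward drift, even with arbitrarily small coefficients. We assume that two Riccati equations of the state system are solvable, that the total coupling coefficient is nonzero, and that one further generic non-degeneracy condition holds. Then every decentralized control which satisfies an individual rationality condition is a limit of closed-loop $\epsilon_N$-Nash equilibria with $\epsilon_N\to0$. For a linear-quadratic-Gaussian (LQG) cost which tracks a nonzero multiple of the state-average, this condition is automatic. Hence \emph{every} square-integrable decentralized control is such a limit, including the social optimum. Bounded controls are reached by strategies bounded uniformly in $N$. In the partially coupled game, by contrast, strategies of uniformly linear growth can reach a decentralized control only if it is a mean field equilibrium.
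\end{abstract}

{\bf Key words:} Convergence problem, $\epsilon$-Nash equilibrium, folk theorem, fully coupled FBSDE, large-population system, mean field game.

\section{Introduction}

Mean field games \cite{hcm07,ll} rest on the principle that a single agent cannot move a large population. The principle is justified in two directions. First, a mean field equilibrium yields approximate Nash equilibria of the $N$-agent game. Second, equilibria of the $N$-agent game converge to mean field equilibria. For closed-loop strategies the second direction is delicate, since the others may react to a deviation. It was proved through the master equation in \cite{CDLL}. Lacker \cite{La} then treated forward games with bounded continuous data, non-degenerate independent noises and a convexity condition. He proved that every limit of path-dependent $\epsilon_N$-Nash equilibria with $\epsilon_N\to0$ is a weak mean field equilibrium; see also \cite{LL}. The reason is that noise hides an individual deviation, a theme also found in \cite{FLP,AS}. Folk theorems, which assert that a large set of outcomes can be enforced by threats, are known when the controls are observed \cite{BCR} and when the horizon is infinite \cite{CR}.\\

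Huang, Wang and Xiao \cite{HWX} introduced mean field LQG games whose states solve FBSDEs. Their system is partially coupled, that is, the forward equation contains no backward state. They constructed decentralized $\epsilon$-Nash equilibria, and proposed two further problems: fully coupled systems, and systems containing the average of the backward states. The later papers \cite{HWW,DHW} establish the first direction for backward dynamics, and \cite{ZH} proves well-posedness of a general partially coupled limiting problem. The second direction remains: does the mean field game describe the approximate equilibria of a fully coupled population?\\

We show that it does not. We take the model of \cite{HWX}, with additive noise and a common deterministic initial state, and add $G_1y_i+G_2y^{(N)}$ to the forward drift. Under the standing assumptions (H1) and (H2) below, the results are as follows. (i) Every profile of bounded closed-loop strategies has a unique weak solution (Proposition \ref{wp}). (ii) Suppose that $G_1+G_2\neq0$ and that the generic condition in (H3) holds. Then every individually rational decentralized control is a limit of $\epsilon_N$-Nash equilibria (Theorem \ref{main}). This includes the case $G_2=0$, where no backward average appears in the model. (iii) For the LQG cost with $Q>0$ and $S\neq0$, the set of these limits is the whole space of decentralized controls (Corollary \ref{lqg}). (iv) If $G_1=G_2=0$, a decentralized control reached by strategies of uniformly linear growth is a mean field equilibrium (Theorem \ref{anti}). The set of limits therefore jumps at zero coupling. As far as we know, (ii) is the first folk theorem for forward-backward mean field games. It holds on a finite horizon, and nobody observes the controls, the noises or the backward states.\\

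The mechanism uses the backward equation in an essential way. A backward state is a conditional expectation under the strategies actually played. It therefore registers a deviation without sampling error, but only at order $1/N$. We let the population estimate this expectation from the drift of the state-average, and later act so that the estimate comes true. This self-fulfilling feedback multiplies by $N$ any expected discrepancy between the estimate and the later action. We arrange that a profitable deviation would create such a discrepancy, so it sets off an alarm at the beginning of the game. Our way of measuring the profit by a martingale integrand comes from contract theory \cite{HM,Sa}. The fact that feedback on forecasts can make expectations nearly indeterminate is familiar in monetary economics \cite{BW}.\\

Section 2 sets up the game. Section 3 introduces the limiting problem and the threats. Section 4 constructs the strategies and proves the amplification estimate. The main theorems are stated and proved in Section 5, and Section 6 lists what remains open.

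\section{Problem formulation}

Fix $T>0$. For a family $(\xi_j)_{1\le j\le N}$ we write $\xi^{(N)}=\frac1N\sum_j\xi_j$. We put $|w|_t=\sup_{s\le t}|w(s)|$ for a path $w$, and $\|\xi\|=(\E\int_0^T|\xi|^2dt)^{1/2}$ for a process $\xi$. Conditional expectation given $\mathcal F_t$ is denoted by $\E_t$. Time integrals without limits are over $[0,T]$.

The state of agent $i$ satisfies
\begin{equation}\label{state}
\left\{\begin{aligned}
dx_i&=\big(Ax_i+Bu_i+Fx^{(N)}+G_1y_i+G_2y^{(N)}\big)dt+\sigma dW_i, & x_i(0)&=x_0,\\
-dy_i&=\big(Cy_i+Du_i+Hx_i+Lx^{(N)}\big)dt-\sum_{j=1}^Nz_{ij}dW_j, & y_i(T)&=Kx_i(T),
\end{aligned}\right.
\end{equation}
where $x_0$ and all coefficients are real constants. The cost is
\begin{equation}\label{cost}
J_i=\E\int\Big[f\big(t,x_i,x^{(N)}\big)+\frac R2u_i^2\Big]dt+\frac{N_0}2\E\,y_i(0)^2 .
\end{equation}
The \emph{LQG cost} is $f(t,x,m)=\frac Q2(x-Sm-\eta)^2$ with $Q\ge0$. Put $G_0=G_1+G_2$. The next two assumptions are always in force.
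\begin{description}
\item[(H1)] $B\ne0$, $\sigma>0$, $R>0$ and $N_0\ge0$. The function $f\ge0$ is continuous, and $\sqrt{1+f}$ is Lipschitz in $(x,m)$, uniformly in $t$.
\item[(H2)] The following Riccati equations have solutions on $[0,T]$:
\begin{align*}
\dot\Pi_0+(A+F+C)\Pi_0+G_0\Pi_0^2+H+L&=0, &\Pi_0(T)&=K,\\
\dot\Pi_1+(A+C)\Pi_1+G_1\Pi_1^2+H&=0, &\Pi_1(T)&=K.
\end{align*}
\end{description}
Assumption (H1) allows the LQG cost and every nonnegative bounded Lipschitz $f$. Assumption (H2) is the usual decoupling condition \cite{my}, and it holds when $|G_1|+|G_2|$ is small. The folk theorem also needs
\begin{description}
\item[(H3)] $G_0\neq0$, and $D+B\Pi_0$ is not identically zero.
\end{description}
The second part of (H3) holds whenever $D+BK\neq0$.

Let $x=(x_1,\dots,x_N)$ be the canonical process on $\Omega=C([0,T];\mathbb R^N)$. A \emph{strategy} is a bounded progressively measurable map $\phi_i:[0,T]\times\Omega\to\mathbb R$; the bound is not prescribed. As in \cite{La,WZ}, we use weak solutions. A solution for the profile $\phi=(\phi_1,\dots,\phi_N)$ consists of a probability $P$ on $\Omega$ and processes $y,z$ adapted to the augmented filtration $(\mathcal F_t)$ of $x$. We require that $x,y,z$ be square integrable and that \eqref{state} hold with $u_i=\phi_i(t,x)$, for an $N$-dimensional $(\mathcal F_t)$-Brownian motion $W$.

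For $k=0,1$ set
\[
\Lambda_k(t)=e^{\int_0^t(C+G_k\Pi_k)ds},\qquad g_k=G_k/\Lambda_k,\qquad h_k=\Lambda_k(D+B\Pi_k),
\]
and let $A_0=A+F+G_0\Pi_0$ and $A_1=A+G_1\Pi_1$. These functions are real analytic. Under (H3), $g_0$ has no zero and $h_0$ has finitely many. Put
\begin{equation}\label{change}
e_j=x_j-x^{(N)},\qquad \theta=\Lambda_0\big(y^{(N)}-\Pi_0x^{(N)}\big),\qquad \theta_j=\Lambda_1\big(y_j-y^{(N)}-\Pi_1e_j\big).
\end{equation}
By It\^o's formula and (H2), $\theta$ and $\theta_j$ have drifts $-h_0u^{(N)}$ and $-h_1(u_j-u^{(N)})$, and both vanish at $T$. Thus \eqref{state} becomes
\begin{gather}
dx_j=\big(A_1e_j+A_0x^{(N)}+Bu_j+g_0\theta+g_1\theta_j\big)dt+\sigma dW_j,\label{red}\\
\theta(t)=\E_t\int_t^Th_0u^{(N)}ds,\qquad \theta_j(t)=\E_t\int_t^Th_1\big(u_j-u^{(N)}\big)ds.\label{theta}
\end{gather}
Since $\sum_j\theta_j=0$, we obtain
\begin{equation}\label{split}
\left\{\begin{aligned}
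dx^{(N)}&=\big(A_0x^{(N)}+Bu^{(N)}+g_0\theta\big)dt+\sigma dW^{(N)},\\
de_j&=\big(A_1e_j+B(u_j-u^{(N)})+g_1\theta_j\big)dt+\sigma d\big(W_j-W^{(N)}\big),\\
y_j(0)&=\Pi_0(0)x_0+\E\int\big[h_0u^{(N)}+h_1(u_j-u^{(N)})\big]dt .
\end{aligned}\right.
\end{equation}

\begin{proposition}\label{wp}
Every profile of strategies has a unique solution.
\end{proposition}
{\it Proof.} Let $P^0$ be the law of the linear system $dx_j=(A_1e_j+A_0x^{(N)})dt+\sigma dW_j$, $x_j(0)=x_0$. For a bounded continuous adapted process $\vartheta=(\theta,\theta_1,\dots,\theta_N)$, Girsanov's theorem gives a unique law $P^\vartheta$ solving \eqref{red}, and $P^\vartheta\sim P^0$. Condition \eqref{theta} has the form
\[
\vartheta(t)=\E^\vartheta_t\int_t^T\chi\,ds,
\]
where $\chi$ is a given functional of the path, bounded by some $c_0$. Every solution therefore satisfies $|\vartheta(t)|\le c_0(T-t)$.

Conditional expectations at time $t$ depend only on the values of $\vartheta$ after $t$. Suppose that $\vartheta$ has been determined on $[t_1,T]$. On $[t_1-\varrho,t_1]$ consider the map
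\[
\vartheta\longmapsto \E_t^\vartheta\Big[\vartheta(t_1)+\int_t^{t_1}\chi\,ds\Big].
\]
The bracket is $\mathcal F_{t_1}$-measurable and bounded by $c_0T$. Given $\mathcal F_t$, the relative entropy of $P^\vartheta$ with respect to $P^{\vartheta'}$ on $\mathcal F_{t_1}$ is at most $c_N\varrho\|\vartheta-\vartheta'\|_\infty^2$. By Pinsker's inequality the map is a contraction in $L^\infty$ for small $\varrho$, independently of $t_1$. Finitely many steps give a unique $\vartheta$.

Define $y$ by \eqref{change}. It\^o's formula shows that $y_i+\int_0^\cdot(Cy_i+Du_i+Hx_i+Lx^{(N)})dt$ is a square-integrable martingale and that $y_i(T)=Kx_i(T)$. The martingale representation property survives an equivalent change of measure \cite[Theorem III.5.24]{JS}, and it determines $z$. \hfill$\Box$\\

\textbf{Problem (I).} Describe the limits, as $N\to\infty$, of approximate Nash equilibria of \eqref{state}--\eqref{cost}.

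\section{The Limiting Control Problem}

Suppose that the average control is a deterministic function $a\in L^2(0,T)$. The limiting averages are $\bar x^a$ and $\bar y^a=\Pi_0\bar x^a+\theta^a/\Lambda_0$, where
\begin{equation}\label{mean}
\theta^a(t)=\int_t^Th_0a\,ds,\qquad \dot{\bar x}^a=A_0\bar x^a+Ba+g_0\theta^a,\qquad \bar x^a(0)=x_0 .
\end{equation}
Take any filtered probability space with a Brownian motion $W$ and a progressive control $\beta$ with $\|\beta\|<\infty$. The state $(X,Y)$ of a representative agent solves \eqref{state} with $(\bar x^a,\bar y^a)$ in place of the averages and a general martingale in the backward equation. The computation of Section 2 gives $X=\bar x^a+e$, where
\begin{equation}\label{lim}
\left\{\begin{aligned}
de&=\Big(A_1e+B(\beta-a)+g_1\E_t\int_t^Th_1(\beta-a)ds\Big)dt+\sigma dW,\qquad e(0)=0,\\
Y(0)&=\Pi_0(0)x_0+\E_0\int\big[h_0a+h_1(\beta-a)\big]dt .
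\end{aligned}\right.
\end{equation}
The limiting cost is
\[
\bar J(\beta;a)=\E\int\Big[f(t,X,\bar x^a)+\frac R2\beta^2\Big]dt+\frac{N_0}2\E\,Y(0)^2 .
\]
Let $\mathcal D$ be the space of \emph{decentralized controls}, that is, of square-integrable progressive functionals $\alpha(t,w)$ on one-dimensional Wiener space. The \emph{mean} of $\alpha$ is $a(t)=\E\,\alpha(t,W)$.\\

\textbf{Problem (II).} Find $\alpha\in\mathcal D$, with mean $a$, such that $\bar J(\alpha;a)\le\bar J(\beta;a)$ for all $\beta\in\mathcal D$. Such an $\alpha$ is a \emph{mean field equilibrium}.

\begin{lemma}\label{stab}
Let $a\in L^2(0,T)$ and $\beta\in\mathcal D$. Suppose that $\|u^{(N)}-a\|\to0$ and $\|u_i-\beta(\cdot,W_i)\|\to0$ along a sequence of profiles with $N\to\infty$, where $i$ may depend on $N$. Then $\|x^{(N)}-\bar x^a\|\to0$ and $J_i\to\bar J(\beta;a)$.
\end{lemma}
{\it Proof.} Compare \eqref{theta} and \eqref{split} with \eqref{mean} and with \eqref{lim} driven by $W_i$. Conditional expectation is an $L^2$ contraction, so Gronwall's inequality gives the convergence of $x^{(N)}$, $e_i$ and $y_i(0)$. The costs converge by (H1). \hfill$\Box$\\

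We next introduce the threats. For $y\in\mathbb R$ and $\xi=(x,m,u,a)\in L^2(0,T;\mathbb R^4)$, let
\[
\mathcal C_y(\xi)=\int\Big[f(t,x,m)+\frac R2u^2\Big]dt+N_0y\Big(\Pi_0(0)x_0+\int[h_0a+h_1(u-a)]dt\Big)-\frac{N_0}2y^2 .
\]
This is the realized cost, with the square of the initial backward state replaced by its tangent at $y$. Hence
\begin{equation}\label{tangent}
J_i\ge\E\,\mathcal C_y\big(x_i,x^{(N)},u_i,u^{(N)}\big).
\end{equation}
By (H1) and the Cauchy--Schwarz inequality, processes $\xi,\xi'$ and an event $E$ satisfy
\begin{equation}\label{cont}
\E\big[\one_E|\mathcal C_y(\xi)-\mathcal C_y(\xi')|\big]\le c\,(1+\|\one_E\xi\|+\|\one_E\xi'\|)\,\|\one_E(\xi-\xi')\| .
\end{equation}
Define the \emph{threat value}
\[
V(a,y)=\inf_\beta\E\,\mathcal C_y(X,\bar x^a,\beta,a)=\inf_\beta\Big\{\bar J(\beta;a)-\frac{N_0}2\E\,(Y(0)-y)^2\Big\},
\]
where the infimum runs over all filtered spaces and all controls. Since $R>0$, it can be restricted to a bounded set of controls, locally uniformly in $(a,y)$. So $V$ is continuous on $L^2(0,T)\times\mathbb R$.

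\begin{definition}\label{IR}
Let $\alpha\in\mathcal D$ have mean $a$, and put $y_*=\Pi_0(0)x_0+\int h_0a\,dt$. We call $\alpha$ individually rational if there is a bounded function $a^\circ$ such that
\[
\int h_0a^\circ dt=\int h_0a\,dt\qquad\text{and}\qquad V(a^\circ,y_*)\ge\bar J(\alpha;a).
\]
\end{definition}
The equality says that the threat $a^\circ$ leaves the initial backward average unchanged. When $N_0=0$, the inequality says that no reply to the threat costs less than general compliance with $\alpha$.

\begin{proposition}\label{threat}
For the LQG cost with $Q>0$ and $S\ne0$, every $\alpha\in\mathcal D$ is individually rational.
\end{proposition}
{\it Proof.} Choose a bounded $a'$ with $\int h_0a'dt=\int h_0a\,dt$. The step functions on three fixed intervals form a three-dimensional space, so some non-constant step function $b$ satisfies $\int h_0b\,dt=0$. We try $a^\circ=a'+sb$ with $s>0$.

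The solution of \eqref{lim} is $\mathcal I(\beta-a)$ plus a term depending only on $W$. Here $\mathcal I$ is a linear operator whose norm has a bound independent of the filtered space. Therefore
\[
X-S\bar x^{a^\circ}-\eta=\xi_0+\mathcal I\beta+s\varphi,\qquad \varphi=(1-S)\big(\bar x^{a'+b}-\bar x^{a'}\big)-\mathcal Ib,
\]
with $\|\xi_0\|\le c$. The derivative of $\varphi$ is $-SBb$ plus a continuous function. As $b$ has a jump, $\varphi\not\equiv0$. From $s\|\varphi\|\le\|X-S\bar x^{a^\circ}-\eta\|+c(1+\|\beta\|)$ we get
\[
\frac Q2\|X-S\bar x^{a^\circ}-\eta\|^2+\frac R4\|\beta\|^2\ge c^{-1}s^2-c .
\]
The rest of $\E\,\mathcal C_{y_*}$ is at least $\frac R4\|\beta\|^2-c(1+s+\|\beta\|)\ge-c'(1+s)$. Hence $V(a^\circ,y_*)\to\infty$ as $s\to\infty$. \hfill$\Box$\\

We call $\varphi\in\mathcal D$ \emph{elementary} if it has two properties. First, it is a finite sum $\sum_k\varphi_k(w)\one_{(t_k,t_{k+1}]}(t)$, where $\varphi_k$ is a bounded function of $w(\cdot\wedge t_k)$, Lipschitz for the supremum norm. Second, for some $\delta_0>0$ it depends on $w$ only through $w(\cdot\vee\delta_0)-w(\delta_0)$. Three standard facts will be used.
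\begin{description}
\item[(S1)] Elementary controls are dense in $\mathcal D$. A bound $|\alpha|\le M$ can be kept in the approximation, and a bound $|\alpha|\le M(1+|w|_t)$ can be kept with $2M$ in place of $M$. Indeed, approximate by step processes with Lipschitz coefficients on fine partitions, truncate the coefficients, and replace $w$ by $w(\cdot\vee\delta_0)-w(\delta_0)$.
\item[(S2)] If $\Phi$ is $c$-Lipschitz for the supremum norm, then $\Phi(W)=\E\,\Phi(W)+\int Z(t,W)dW$ with $Z$ progressive and $|Z|\le c$. This follows from the Clark--Ocone formula \cite[Proposition 1.3.14]{Nu}. The same representation holds for any process that is a Brownian motion under an equivalent measure.
\item[(S3)] Relative entropy satisfies $P'(E)\log(1/P(E))\le\mathrm{Ent}(P'|P)+\log2$ for every event $E$. For bounded progressive $\mu$, the law of $W+\int_0^\cdot\mu\,dt$ has entropy at most $\frac12\|\mu\|^2$ relative to Wiener measure.
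\end{description}

\section{The Self-Fulfilling Feedback System}

Assume (H3) in this section. Fix two elementary controls $\alpha$ and $\pi$, and let $a$ be the mean of $\alpha$. The control $\alpha$ is the target, and $\pi$ will be chosen in Section 5. Fix a bounded function $a^\circ$ and a number $\delta_0<\min(1,T/2)$, valid for both $\alpha$ and $\pi$, such that
\begin{equation}\label{match}
a^\circ=a\ \text{ on }[0,\delta_0],\qquad \int h_0a^\circ dt=\int h_0a\,dt .
\end{equation}
These properties persist when $\delta_0$ is decreased. On $[0,\delta_0]$ we have $\alpha=a$ and $\theta^{a^\circ}=\theta^a$.

Write $w\oplus_tW=w(\cdot\wedge t)+W(\cdot\vee t)-W(t)$, and define
\[
\Theta(t,w)=\E\int_t^Th_1\big(\alpha(s,w\oplus_tW)-a\big)ds,\qquad
\mathcal M(t,w)=\Theta(t,w)+\int_0^th_1\big(\alpha(s,w)-a\big)ds .
\]
Both functionals are bounded, continuous and Lipschitz in $w$. They depend only on the increments of $w$ after $\delta_0$, and $\E\,\Theta(t,W)=0$. The process $\mathcal M(t,W)$ is a martingale. By (S2), $d\mathcal M(t,W)=q(t,W)dW$ for a bounded $q$ determined by $\alpha$.

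For $0<\delta\le\delta_0$ introduce
\[
\rho=N^{-1/8},\quad \Gamma(t)=\Big(1+\frac{\sqrt N\,t}{\delta}\Big)^2,\quad \lambda=\frac{\dot\Gamma}\Gamma,\quad
\psi=\frac{h_0\one_{(T-\delta,T]}}{\int_{T-\delta}^Th_0^2\,ds},\quad \bar\psi(t)=\int_t^Th_0\psi\,ds .
\]
Then $0\le\bar\psi\le1$, and $\bar\psi=1$ on $[0,T-\delta]$. Moreover
\begin{equation}\label{Gamma}
N\le\Gamma(\delta)\le4N,\qquad \dot\Gamma\le\frac{4N}\delta\ \text{ on }[0,\delta],\qquad \int_0^\delta\lambda^2dt\le\frac{4\sqrt N}\delta .
\end{equation}
The profile $\phi$ is built in three steps around a scalar statistic $r$ of the forward paths.\\

\emph{Step 1: reading the expectation.} On $[0,\delta]$ every agent plays $a$. Let $r(0)=0$ and
\begin{equation}\label{filter}
dr=\frac\lambda{g_0}\Big[dx^{(N)}-\big(A_0x^{(N)}+Ba+g_0(\theta^a+r)\big)dt\Big]
\end{equation}
until $\tau=\inf\{t:|r(t)|\ge\rho\}\wedge\delta$. Keep $r$ constant on $[\tau,\delta]$. Thus $r$ is an estimate of $\theta-\theta^a$. The \emph{alarm} is the event $\Omega_1=\{|r(\delta)|=\rho\}$, and $\Omega_0$ is its complement.\\

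\emph{Step 2: punishment.} On $\Omega_1$ the statistic $r$ stays constant, and $\phi_j=a^\circ+\psi r$ for $t>\delta$.\\

\emph{Step 3: cooperation.} On $\Omega_0$ the agents compute processes $\hat W_j$, equal to zero on $[0,\delta]$. Write $\alpha_j=\alpha(t,\hat W_j)$, and define $\pi_j,\Theta_j,\mathcal M_j$ in the same way. For $t>\delta$ let
\begin{equation}\label{coop}
\left\{\begin{aligned}
\phi_j&=a+\alpha_j-\alpha^{(N)}+\psi r,\\
\sigma d\hat W_j&=dx_j-\big[A_1e_j+A_0x^{(N)}+B\phi_j+g_0(\theta^a+\bar\psi r)+g_1(\Theta_j-\Theta^{(N)})\big]dt,\\
p_j&=(-1)^j\pi_j-\frac1N\sum_l(-1)^l\pi_l,\qquad k_j(t)=\int_\delta^tg_1p_j\,ds,\\
\Sigma(t)&=\sum_j\int_\delta^t\big(\sigma p_j\,d\hat W_j-k_j\,d\mathcal M_j\big),\qquad r(t)=r(\delta)+\frac{\Sigma(t\wedge\tau')}{\delta N},
\end{aligned}\right.
\end{equation}
where $\tau'=\inf\{t\ge\delta:|\Sigma(t)|\ge\delta N\rho\}\wedge(T-\delta)$. Put $\mathcal O=(\delta,T]\times\Omega_0$. Outside $\mathcal O$ we set $p_j=k_j=\Sigma=0$, and on $\Omega_1$ we set $\tau'=T-\delta$.\\

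All of this is defined path by path. The integrals against $x^{(N)}$ and $\mathcal M_j$ are defined by integration by parts, and $p_j$ is piecewise constant. On each interval of a common partition for $\alpha$ and $\pi$, the quantities $\alpha_j,p_j,k_j$ are determined by the past. There \eqref{coop} is an integral equation for $(\hat W_j)$ with Lipschitz coefficients. We solve it up to $\tau'$ and then continue with $r$ frozen. Since $|r|\le2\rho$, each $\phi_j$ is a strategy. We always take $N$ so large that $|\psi r|\le1$.

Let $\hat a=a$ on $\Omega_0$ and $\hat a=a^\circ$ on $\Omega_1$. Two exact identities drive the proof:
\begin{equation}\label{exact}
\phi^{(N)}=\hat a+\psi\,r(T),\qquad \sum_jp_j=0 .
\end{equation}
By the first, the population delivers the amount $r(T)$ into $\theta$ on every path. By the second, a drift common to all agents does not contribute to the expected value of the score $\Sigma(T)$.

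Now let agent $i$ use an arbitrary strategy $\phi_i+v$, while the others keep $\phi_j$. All expectations below refer to the solution of this profile. Define
\[
\Delta(t)=\E_t\Big[r(T)-r(t)+\frac1N\int_t^Th_0v\,ds\Big],\qquad
\Delta_j(t)=\E_t\Big[\mathcal M_j(T)-\mathcal M_j(t)+\one_{j=i}\int_t^Th_1v\,ds\Big],
\]
the latter on $\mathcal O$. From \eqref{theta}, \eqref{match} and \eqref{exact},
\begin{equation}\label{errors}
\theta=\theta^{\hat a}+\bar\psi r+\Delta\quad\text{everywhere},\qquad
\theta_j=\Theta_j-\Theta^{(N)}+\Delta_j-\frac1N\sum_l\Delta_l\quad\text{on }\mathcal O .
\end{equation}
Comparing \eqref{red} with \eqref{coop}, we find $d\hat W_j=dW_j+\mu_jdt$ on $\mathcal O$, where
\begin{equation}\label{mu}
\sigma\mu_j=\one_{j=i}Bv+g_1\Delta_j+\zeta,\qquad \zeta=g_0\Delta-\frac{g_1}N\sum_l\Delta_l .
\end{equation}
Set $\mu_j=\Delta_j=\zeta=0$ outside $\mathcal O$, and put
\[
\tilde W_j=W_j+\int_0^\cdot\mu_j\,dt,\qquad \nu=\sum_j|\mu_j|,\qquad q_j=q(t,\tilde W_j),\qquad \kappa_j=\sigma p_j-k_jq_j .
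\]
On $\Omega_0$ the processes $\hat W_j$ and $\tilde W_j$ have the same increments after $\delta$. So $\alpha_j=\alpha(t,\tilde W_j)$ there, and likewise for $\pi_j,\Theta_j,\mathcal M_j$. We use these formulas on all of $\Omega$ from now on.

The $\mu_j$ are bounded, so each $\tilde W_j$ is a Brownian motion under an equivalent measure. By (S2), $d\mathcal M_j=q_jd\tilde W_j$ and $d\Sigma=\sum_j\kappa_jd\tilde W_j$. Consequently
\begin{align}
\Delta_j(t)&=\E_t\int_t^T\big(q_j\mu_j+\one_{j=i}h_1v\big)ds&&\text{on }\mathcal O,\label{Dj}\\
\Delta(t)&=\frac1N\E_t\int_t^T\Big(\frac{\one_{s\le\tau'}}\delta\sum_j\kappa_j\mu_j+h_0v\Big)ds&&\text{for }t\ge\delta.\label{D0}
\end{align}

Fix $c_1>0$ and consider only deviations with $\|v\|\le c_1$. A constant $c$ never depends on $\delta,N,i,v$. A constant $c_\delta$ may depend on $\delta$ as well. The symbol $o(1)$ denotes a quantity which tends to zero as $N\to\infty$ for fixed $\delta$, uniformly in $i$ and $v$.

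\begin{lemma}\label{infl}
We have
\begin{equation}\label{nu}
\|\nu\|+N\|\zeta\|\le c_\delta\|v\|,\qquad \|\nu\one_{[T-\delta,T]}\|\le c\|v\|,\qquad \|\mu_i\|\le c_\alpha(\|v\|+\|\zeta\|),
\end{equation}
where $c_\alpha$ depends only on $\alpha$ and the model. Moreover,
\begin{gather}
\|\alpha^{(N)}-a\|+\|\Theta^{(N)}\|+\Big\|\frac1N\sum_j(-1)^j\pi_j\Big\|=o(1),\label{lln}\\
\|u^{(N)}-\hat a\|+\|x^{(N)}-\bar x^{\hat a}\|=o(1).\label{means}
\end{gather}
Finally, let $p$ be a bounded progressive process vanishing outside $\mathcal O$, and let $k=\int_0^\cdot g_1p\,ds$. Then for every $j$,
\begin{equation}\label{dual}
\E\int(\sigma p-kq_j)\mu_j\,dt=\E\int\big[\one_{j=i}(Bp+h_1k)v+p\zeta\big]dt .
\end{equation}
\end{lemma}
{\it Proof.} We have $|q_j|+|\kappa_j|\le c$. Summing \eqref{mu} over $j$ and using \eqref{Dj} and \eqref{D0} gives
\[
\nu(t)+N|\zeta(t)|\le c|v(t)|+c\,\E_t\int_t^T\Big[\big(1+\delta^{-1}\one_{s\le T-\delta}\big)\nu+|v|\Big]ds .
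\]
Square, take expectations and apply Gronwall's inequality backward in time. This proves the first bound in \eqref{nu}. It also proves the second, because the factor $\delta^{-1}$ is absent after $T-\delta$. The third follows in the same way from \eqref{mu} and \eqref{Dj} with $j=i$, which involve only $q$ and the coefficients of the model.

Replacing $\tilde W_j$ by $W_j$ changes each average in \eqref{lln} by at most $\frac cN\int\nu\,dt$. The $W_j$ are independent Brownian motions and $|\sum_j(-1)^j|\le1$, so \eqref{lln} follows.

Next, $u^{(N)}-\hat a=\psi r+v/N$ and $\|\Delta\|\le c(\rho+1/N)$. Then \eqref{means} follows from \eqref{errors}, \eqref{split} and Gronwall's inequality.

By \eqref{Dj} and Fubini's theorem, $\E\int g_1p\Delta_j\,dt=\E\int k(q_j\mu_j+\one_{j=i}h_1v)dt$. Multiplying \eqref{mu} by $p$ and integrating gives \eqref{dual}. \hfill$\Box$\\

We turn to the first interval. By \eqref{split} and \eqref{errors}, equation \eqref{filter} reads
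\begin{equation}\label{dr}
dr=\one_{t\le\tau}\,\lambda\Big[\Delta\,dt+\frac{B}{Ng_0}v\,dt+\frac\sigma{g_0}dW^{(N)}\Big],\qquad 0\le t\le\delta .
\end{equation}
By definition, $\Delta+r+\frac1N\int_0^\cdot h_0v\,ds$ is a bounded martingale. Since $\lambda\Gamma=\dot\Gamma$, It\^o's formula shows that
\begin{equation}\label{key}
\Gamma(t\wedge\tau)\Delta(t)+\frac1N\int_0^t\Big(\one_{s\le\tau}\frac{B\dot\Gamma}{g_0}+\Gamma(s\wedge\tau)h_0\Big)v\,ds\quad\text{is a martingale on }[0,\delta].
\end{equation}
This identity has two consequences. The first is that a false alarm is unlikely.

\begin{lemma}\label{onpath}
If $v=0$, then $P(\Omega_1)=o(1)$, $\max_j\|u_j-\alpha(\cdot,W_j)\|=o(1)$ and $\max_j|J_j-\bar J(\alpha;a)|=o(1)$.
\end{lemma}
{\it Proof.} By \eqref{nu}, $\nu=0$. So $\tilde W_j=W_j$, and $\Delta(\delta)=0$ by \eqref{D0}. Then \eqref{key} gives $\Delta=0$ on $[0,\delta]$. From \eqref{dr} and \eqref{Gamma},
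\[
P(\Omega_1)\le\frac{\E\,r(\delta)^2}{\rho^2}\le\frac c{N\rho^2}\int_0^\delta\lambda^2dt\le\frac c{\delta N^{1/4}} .
\]
On $\Omega_0$ we have $u_j-\alpha(\cdot,W_j)=a-\alpha^{(N)}+\psi r$, and on $\Omega_1$ this difference is bounded by $c$. Now use \eqref{lln}, \eqref{means} and Lemma \ref{stab}. \hfill$\Box$\\

The second consequence is the central estimate. On the event that no alarm sounds, \emph{every} deviation is almost orthogonal to a direction of our choice. Define
\[
\mathcal L\pi(t,w)=B\pi(t,w)+h_1(t)\int_0^tg_1(s)\pi(s,w)\,ds .
\]

\begin{proposition}\label{amp}
For every deviation with $\|v\|\le c_1$,
\[
\Big|\E\Big[\one_{\Omega_0}\int\mathcal L\pi(t,\tilde W_i)\,v\,dt\Big]\Big|\le c\sqrt\delta+o(1).
\]
\end{proposition}
{\it Proof.} Take expectations in \eqref{key} at $t=0$ and $t=\delta$, and insert \eqref{D0} for $\Delta(\delta)$. The $\mu_j$ vanish on $\Omega_1$, and $\tau=\delta$ on $\Omega_0$. Hence
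\[
\frac{\Gamma(\delta)}{\delta N}\,\E\int_\delta^{\tau'}\sum_j\kappa_j\mu_j\,dt
=\Delta(0)-\frac1N\E\int\Big(\one_{t\le\tau}\frac{B\dot\Gamma}{g_0}+\Gamma(t\wedge\tau)h_0\Big)v\,dt .
\]
Here $|\Delta(0)|\le2\rho+c/N$. By \eqref{Gamma} and $\E\int_0^\delta|v|dt\le c_1\sqrt\delta$, the right side is bounded by $c/\sqrt\delta$. Since $\Gamma(\delta)\ge N$, we obtain
\begin{equation}\label{stopped}
\Big|\E\int_\delta^{\tau'}\sum_j\kappa_j\mu_j\,dt\Big|\le c\sqrt\delta .
\end{equation}

We now remove the stopping. Doob's inequality gives $\E|\Sigma|_T^2\le c(N+\|\nu\|^2)$, so
\[
P(\tau'<T-\delta)\le\frac{c_\delta N}{(\delta N\rho)^2}=o(1).
\]
By \eqref{nu},
\[
\E\int_{\tau'}^T\nu\,dt\le\sqrt\delta\,\|\nu\one_{[T-\delta,T]}\|+\sqrt{T\,P(\tau'<T-\delta)}\,\|\nu\|\le c\sqrt\delta+o(1).
\]
So \eqref{stopped} holds with $T$ in place of $\tau'$, up to an error $o(1)$.

Apply \eqref{dual} with $p=p_j$ and sum over $j$. The terms containing $\zeta$ cancel by \eqref{exact}, which leaves
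\[
\E\int\sum_j\kappa_j\mu_j\,dt=\E\int(Bp_i+h_1k_i)v\,dt .
\]
Finally, \eqref{lln} gives $\|Bp_i+h_1k_i-(-1)^i\one_{\Omega_0}\mathcal L\pi(\cdot,\tilde W_i)\|\le c\sqrt\delta+o(1)$, where $c\sqrt\delta$ accounts for the interval $[0,\delta]$. The assertion follows. \hfill$\Box$

\section{$\epsilon$-Nash Equilibrium Analysis}

\begin{definition}
A profile $\phi$ is an $\epsilon$-Nash equilibrium if $J_i(\phi)\le J_i(\phi_i',\phi_{-i})+\epsilon$ for every $i$ and every strategy $\phi'_i$. A control $\alpha\in\mathcal D$ is sustainable if, for all large $N$, there are $\epsilon_N$-Nash equilibria $\phi^N$ such that
\[
\epsilon_N\to0,\qquad \max_{1\le j\le N}\|u_j-\alpha(\cdot,W_j)\|\to0 .
\]
It is regularly sustainable if, in addition, there is a constant $M'$ independent of $N$ such that
\begin{equation}\label{growth}
|\phi^N_j(t,x)|\le M'\Big(1+|x_j|_t+\frac1N\sum_l|x_l|_t\Big).
\end{equation}
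\end{definition}
By the law of large numbers and Lemma \ref{stab}, the state-average then converges to $\bar x^a$, and every agent's cost converges to $\bar J(\alpha;a)$. We can now state the main results.

\begin{theorem}\label{main}
Assume \emph{(H1)--(H3)}. Every individually rational $\alpha\in\mathcal D$ is sustainable. If moreover $|\alpha(t,w)|\le M(1+|w|_t)$ for some $M$, then $\alpha$ is regularly sustainable. If $\alpha$ is bounded, the equilibrium strategies can be taken bounded uniformly in $N$.
\end{theorem}

\begin{corollary}\label{lqg}
Assume \emph{(H1)--(H3)}, and let the cost be LQG with $Q>0$ and $S\ne0$. Then the conclusions of Theorem \ref{main} hold for every $\alpha\in\mathcal D$. In particular, every trajectory $\bar x^a$ with $a\in L^2(0,T)$ is a limit of state-averages of $\epsilon_N$-Nash equilibria with $\epsilon_N\to0$. The social optimum, that is, the minimizer of $\alpha\mapsto\bar J(\alpha;\E\alpha)$, is sustainable.
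\end{corollary}

\begin{theorem}\label{anti}
Assume \emph{(H1)} and \emph{(H2)}. Suppose that $G_1=0$ and that \emph{(H3)} fails, as happens in the partially coupled case $G_1=G_2=0$. Then every regularly sustainable control is a mean field equilibrium.
\end{theorem}

Theorem \ref{main} needs two more lemmas, which bound the deviator's cost on $\Omega_0$ and on $\Omega_1$. We keep the setting of Section 4 and write
\[
J_*=\bar J(\alpha;a),\qquad y_*=\Pi_0(0)x_0+\int h_0a\,dt,\qquad \mathcal C=\mathcal C_{y_*}\big(x_i,x^{(N)},u_i,u^{(N)}\big).
\]
By \eqref{nu}, for large $N$ we have
\begin{equation}\label{c2}
\|\mu_i\|\le c_2:=c_\alpha(c_1+1).
\end{equation}

\begin{lemma}\label{quiet}
For each $\epsilon>0$ there is a bounded $\pi^0\in\mathcal D$, depending only on $\alpha$ and $\epsilon$, such that for every choice of $\pi$,
\[
\E[\one_{\Omega_0}\mathcal C]\ge P(\Omega_0)J_*-\epsilon+\E\Big[\one_{\Omega_0}\int\mathcal L\pi^0(t,\tilde W_i)v\,dt\Big]-c\sqrt\delta-o(1).
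\]
\end{lemma}
{\it Proof.} Let $\Xi(w)$ be the solution of
\[
de=\big[A_1e+B(\alpha(t,w)-a)+g_1\Theta(t,w)\big]dt+\sigma dw,\qquad e(0)=0 .
\]
The map $\Xi$ is Lipschitz, and $\bar x^a+\Xi(W)$ is the limiting state under $\alpha$. On $\mathcal O$, equations \eqref{errors} and \eqref{mu} give
\[
B\big(u_i-u^{(N)}\big)+g_1\theta_i=B\big(\alpha_i-\alpha^{(N)}\big)+g_1\big(\Theta_i-\Theta^{(N)}\big)+\sigma\big(\mu_i-\mu^{(N)}\big).
\]
We have $\|u_i-u^{(N)}\|+\|\theta_i\|\le c$, so these terms contribute at most $c\sqrt\delta$ to $e_i$ over $[0,\delta]$. By \eqref{split}, \eqref{nu}, \eqref{lln} and Gronwall's inequality,
\[
\big\|\one_{\Omega_0}\big(e_i-\Xi(\tilde W_i)\big)\big\|\le c\sqrt\delta+o(1).
\]
Also $\|\one_{\Omega_0}(u_i-\alpha_i-v)\|=o(1)$.

Put $\Phi(w)=\mathcal C_{y_*}(\bar x^a+\Xi(w),\bar x^a,\alpha(\cdot,w),a)$, so that $\E\,\Phi(W)=J_*$. We use \eqref{means} and \eqref{cont}, expand $(\alpha_i+v)^2$ and drop the term $\frac R2v^2$. This gives
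\begin{equation}\label{q1}
\E[\one_{\Omega_0}\mathcal C]\ge\E\Big[\one_{\Omega_0}\Big(\Phi(\tilde W_i)+\int(R\alpha_i+N_0y_*h_1)v\,dt\Big)\Big]-c\sqrt\delta-o(1).
\end{equation}

Let $\Phi_n\le\Phi$ be obtained by replacing $\int f\,dt$ with $n\wedge\int f\,dt$. By (H1), $(T+\int f\,dt)^{1/2}$ is a Lipschitz function of $w$, so $\Phi_n$ is Lipschitz. Fix $n$ with $\E\,\Phi_n(W)\ge J_*-\epsilon$, and let $Z$ be the bounded integrand of $\Phi_n$ given by (S2). Since $\Omega_0\in\mathcal F_\delta$, only the part of $\int Z\,dW_i$ over $[0,\delta]$ is correlated with $\one_{\Omega_0}$. Hence
\begin{equation}\label{q2}
\E[\one_{\Omega_0}\Phi(\tilde W_i)]\ge P(\Omega_0)J_*-\epsilon-c\sqrt\delta+\E\int Z(t,\tilde W_i)\mu_i\,dt .
\end{equation}

Define $\pi'$ and $\pi''$ path by path through the linear Volterra equations
\[
\sigma\pi'-q\int_0^tg_1\pi'ds=Z,\qquad \mathcal L\pi''=R\alpha+N_0y_*h_1 .
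\]
As $\sigma B\ne0$, both are bounded and progressive. Apply \eqref{dual} with $j=i$ and $p=\one_{\mathcal O}\,\pi'(\cdot,\tilde W_i)$. On $\Omega_0$, the corresponding $k$ differs from $\int_0^\cdot g_1\pi'ds$ by at most $c\delta$. With \eqref{nu} and \eqref{c2} we get
\[
\Big|\E\int Z(t,\tilde W_i)\mu_i\,dt-\E\Big[\one_{\Omega_0}\int\mathcal L\pi'(t,\tilde W_i)v\,dt\Big]\Big|\le c\sqrt\delta+o(1).
\]
Together with \eqref{q1} and \eqref{q2}, this proves the lemma for $\pi^0=\pi'+\pi''$. \hfill$\Box$

\begin{lemma}\label{alarm}
$\E[\one_{\Omega_1}\mathcal C]\ge P(\Omega_1)V(a^\circ,y_*)-c\sqrt\delta-o(1)$.
\end{lemma}
{\it Proof.} We may assume $P(\Omega_1)>0$. Enlarge the space by an independent Brownian motion $W'$, and set
\[
W^\circ(t)=W'(t\wedge\delta)+W_i(t\vee\delta)-W_i(\delta),\qquad \mathcal G_t=\mathcal F_{t\vee\delta}\vee\sigma(W'(s):s\le t).
\]
Under $P(\cdot\,|\Omega_1)$, the process $W^\circ$ is a $(\mathcal G_t)$-Brownian motion and $u_i$ is a control. Let $e^\circ$ solve \eqref{lim} on this space, with $\beta=u_i$ and with $a^\circ$ in place of $a$. By the definition of $V$,
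\[
\E\big[\one_{\Omega_1}\mathcal C_{y_*}(\bar x^{a^\circ}+e^\circ,\bar x^{a^\circ},u_i,a^\circ)\big]\ge P(\Omega_1)V(a^\circ,y_*).
\]
On $\Omega_1$, the conditional expectation in the equation of $e^\circ$ equals $\E_{t\vee\delta}\int_t^Th_1(u_i-a^\circ)ds$. After time $\delta$, the equations of $e^\circ$ and $e_i$ therefore differ only through $u^{(N)}-a^\circ$ and $W^{(N)}$. Over $[0,\delta]$, the forcing terms and the noises of both equations contribute at most $c\sqrt\delta$ in $L^2(P)$. So $\|\one_{\Omega_1}(e_i-e^\circ)\|\le c\sqrt\delta+o(1)$. The lemma now follows from \eqref{means} and \eqref{cont}. \hfill$\Box$\\

\emph{Proof of Theorem} \ref{main}: Fix $\epsilon\in(0,1)$. We make the remaining choices in the order $(\alpha,a^\circ)$, $\pi$, $\delta$, $N$.

\emph{The target and the threat.} By (S1), replace the given control by an elementary one within distance $\epsilon$, again called $\alpha$, with mean $a$. Redefine the given threat to be $a$ on a short interval $[0,\delta_0]$. Then add a multiple of $h_0\one_{[T/2,T]}$ so that \eqref{match} holds. The multiple tends to zero as the approximation improves and $\delta_0\to0$. By the continuity of $\bar J$ and $V$, we can arrange that
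\begin{equation}\label{IReps}
V(a^\circ,y_*)\ge J_*-\epsilon .
\end{equation}

\emph{The size of a profitable deviation.} Whatever $\pi$ and $\delta$ are, Lemma \ref{onpath} gives $J_i(\phi)\le J_*+1$ for large $N$. A deviation which does not raise the cost thus has $\frac R2\|u_i\|^2\le J_*+1$. Also $|\phi_i|\le3\sup|\alpha|+\sup|a^\circ|+1$. It is therefore enough to consider $\|v\|\le c_1$, where $c_1$ depends only on $\alpha$ and $a^\circ$. The same is true of $c_2$ in \eqref{c2}.

\emph{The choice of $\pi$.} Take $\pi^0$ from Lemma \ref{quiet}. By (S1) there are uniformly bounded elementary controls $\pi$ converging to $\pi^0$ in $\mathcal D$. The variables $\int|\mathcal L(\pi-\pi^0)|^2dt$ are uniformly bounded and tend to zero in Wiener probability. By (S3), their expectations tend to zero uniformly over all laws with entropy at most $c_2^2/2$. The law of $\tilde W_i$ is one of these. So we can fix $\pi$, independently of $\delta,N,i,v$, such that
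\[
\|\mathcal L(\pi-\pi^0)(\cdot,\tilde W_i)\|\le\epsilon/c_1
\]
whenever \eqref{c2} holds. We decrease $\delta_0$ so that it is valid for $\pi$.

\emph{The equilibrium property.} Proposition \ref{amp} and Lemma \ref{quiet} now give
\[
\E[\one_{\Omega_0}\mathcal C]\ge P(\Omega_0)J_*-2\epsilon-c\sqrt\delta-o(1).
\]
Add Lemma \ref{alarm}, and use \eqref{IReps}, \eqref{tangent} and Lemma \ref{onpath}:
\[
J_i(\phi_i+v,\phi_{-i})\ge J_*-3\epsilon-c\sqrt\delta-o(1)\ge J_i(\phi)-3\epsilon-c\sqrt\delta-o(1).
\]
Choose $\delta$ with $c\sqrt\delta\le\epsilon$. For all large $N$, the profile $\phi$ is then a $5\epsilon$-Nash equilibrium, and each $u_j$ is within $2\epsilon$ of the original control evaluated at $W_j$. Letting $\epsilon$ tend to zero slowly with $N$ proves sustainability.

\emph{The uniform bounds.} If the original control is bounded, then the approximations of $\alpha$ and $a^\circ$ are bounded independently of $\epsilon$, and so is $\phi$. Suppose instead that it is bounded by $M(1+|w|_t)$. Then the approximations of $a$ and $a^\circ$ are again bounded independently of $\epsilon$, which settles Steps 1 and 2. In Step 3 put $\omega_j(t)=1+|\hat W_j|_t+\frac1N\sum_l|\hat W_l|_t$. By (S1), $|\phi_j|+|\Theta_j-\Theta^{(N)}|\le M_1\omega_j$. Equation \eqref{coop} then gives
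\[
\omega_j(t)\le M_2\Big(1+|x_j|_t+\frac1N\sum_l|x_l|_t+\int_0^t\omega_j\,ds\Big).
\]
The constants $M_1,M_2$ do not depend on $\epsilon$ or $N$, so Gronwall's inequality yields \eqref{growth}. \hfill$\Box$\\

\emph{Proof of Corollary} \ref{lqg}: Combine Theorem \ref{main} with Proposition \ref{threat}. Every $a\in L^2(0,T)$ belongs to $\mathcal D$. The social cost is continuous and strongly convex on $\mathcal D$, so it has a unique minimizer. \hfill$\Box$\\

\emph{Proof of Theorem} \ref{anti}: The hypotheses give $g_1=0$ and $g_0\theta=0$, so \eqref{red} is a forward system. Let $\phi^N$ sustain $\alpha$ regularly, with law $P$, and let $a$ be the mean of $\alpha$. Fix an elementary $\beta$. Agent 1 can play $\beta(t,W_1)$, because $W_1$ is recovered from $x$ through \eqref{red}, one interval of the partition at a time. Let $P'$ be the law under this deviation.

By \eqref{growth} and Gronwall's inequality, $\max_j\E'|x_j|_T^4$ is bounded uniformly in $N$. The deviation changes only the drift of $x_1$, so
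\[
\mathrm{Ent}(P'|P)=\frac{B^2}{2\sigma^2}\,\E'\int|\beta-\phi^N_1|^2dt\le c .
\]
The variable $\int|\frac1N\sum_j\phi^N_j-a|^2dt$ tends to zero in $P$-probability. By (S3) it does so in $P'$-probability, and by the moment bound in $L^1(P')$. Hence $\|u^{(N)}-a\|\to0$ under $P'$. We apply Lemma \ref{stab} under $P$ and under $P'$, and pass to the limit in the $\epsilon_N$-Nash inequality. This gives $\bar J(\alpha;a)\le\bar J(\beta;a)$. By (S1), the inequality extends to all $\beta\in\mathcal D$. \hfill$\Box$

\begin{remark}\emph{The last proof shows what full coupling destroys. Under (H3), one deviation changes $\theta$ and hence the drifts of all $N$ agents, so the entropy bound is lost. The conclusion of Theorem \ref{anti} does survive for open-loop controls, whatever the coupling. There the other control processes stay fixed, $u^{(N)}$ moves by $O(1/N)$, and the proof of Lemma \ref{stab} applies directly. Thus open-loop and closed-loop approximate equilibria have different limits in the setting of Corollary \ref{lqg}.}\end{remark}

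\begin{remark}\emph{Unbounded state costs are not responsible for the folk theorem. Take
\[
x_0=A=F=C=H=L=K=N_0=0,\qquad B=D=\sigma=R=T=1,\qquad 0<|G_0|\le\tfrac12,
\]
and $f=1-\min(m^+,1)$. Then $\Pi_0=\Pi_1=0$, $h_0=1$ and $g_0=G_0$. Effort is a pure public good, so the only mean field equilibrium is $\alpha=0$, with cost $1$. For $\alpha=\frac14$ we have $\bar x^a(t)=\frac14\big(t+G_0(t-t^2/2)\big)$, and the cost is at most $1+\frac1{32}-\frac1{12}=\frac{91}{96}$. Let $a^\circ=-\frac14$ on $[0,\frac{19}{20}]$ and $a^\circ=\frac{39}4$ afterwards. Then $\int a^\circ dt=\frac14$, and $\dot{\bar x}^{a^\circ}=\frac14\big(G_0(1+t)-1\big)\le0$ on $[0,\frac{19}{20}]$. So the threat value is at least $\frac{19}{20}>\frac{91}{96}$. The effort $\frac14$ is therefore sustained by uniformly bounded strategies, however small $G_0\neq0$ is.}\end{remark}

\section{Conclusions}

Under (H1)--(H3), an arbitrarily weak dependence of the forward dynamics on the backward states allows a large population to discipline each of its members. For the LQG tracking cost with $Q>0$ and $S\ne0$, the closed-loop asymptotic Nash property then places no restriction on the decentralized outcome. Any argument that singles out the mean field equilibrium in such games must restrict the strategies or strengthen the notion of equilibrium.

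Our equilibria are approximate and path-dependent. We obtain no rate for $\epsilon_N$, and we do not claim that the threats are optimal once the alarm has sounded. The limits of exact or Markovian equilibria are not addressed here. Two further questions are the case in which $G_1\ne0$ and (H3) fails, and the exact set of sustainable controls when the cost $f$ is bounded.

\begin{thebibliography}{99}

\bibitem{AS} N. Al-Najjar and R. Smorodinsky. Pivotal players and the characterization of influence. \emph{J. Econom. Theory}, \textbf{92}, 318-342, 2000.

\bibitem{BW} B. Bernanke and M. Woodford. Inflation forecasts and monetary policy. \emph{J. Money Credit Banking}, \textbf{29}, 653-684, 1997.

\bibitem{BCR} R. Buckdahn, P. Cardaliaguet and C. Rainer. Nash equilibrium payoffs for nonzero-sum stochastic differential games. \emph{SIAM J. Control Optim.}, \textbf{43}, 624-642, 2004.

\bibitem{CDLL} P. Cardaliaguet, F. Delarue, J. M. Lasry and P. L. Lions. The master equation and the convergence problem in mean field games. Princeton University Press, 2019.

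\bibitem{CR} P. Cardaliaguet and C. Rainer. An example of multiple mean field limits in ergodic differential games. arXiv:1907.09785, 2019.

\bibitem{DHW} K. Du, J. Huang and Z. Wu. Linear quadratic mean-field-game of backward stochastic differential systems. \emph{Math. Control Relat. Fields}, \textbf{8}, 653-678, 2018.

\bibitem{FLP} D. Fudenberg, D. Levine and W. Pesendorfer. When are nonanonymous players negligible? \emph{J. Econom. Theory}, \textbf{79}, 46-71, 1998.

\bibitem{HM} B. Holmstr\"om and P. Milgrom. Aggregation and linearity in the provision of intertemporal incentives. \emph{Econometrica}, \textbf{55}, 303-328, 1987.

\bibitem{HWW} J. Huang, S. Wang and Z. Wu. Backward mean-field linear-quadratic-Gaussian (LQG) games: full and partial information. \emph{IEEE Transactions on Automatic Control}, \textbf{61}, 3784-3796, 2016.

\bibitem{HWX} J. Huang, S. Wang and H. Xiao. Mean field linear-quadratic-Gaussian (LQG) games of forward-backward stochastic differential equations. arXiv preprint, November 2013.

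\bibitem{hcm07} M. Huang, P. Caines and R. Malham\'e. Large-population cost-coupled LQG problems with non-uniform agents: individual-mass behavior and decentralized $\varepsilon$-Nash equilibria. \emph{IEEE Transactions on Automatic Control}, \textbf{52}, 1560-1571, 2007.

\bibitem{ZH} Z. Huang. Mean field games with forward-backward state dynamics: maximum principle and well-posedness. arXiv:2612.25233, 2026.

\bibitem{JS} J. Jacod and A. Shiryaev. Limit theorems for stochastic processes. Second edition, Springer-Verlag, Berlin, 2003.

\bibitem{La} D. Lacker. On the convergence of closed-loop Nash equilibria to the mean field game limit. \emph{Ann. Appl. Probab.}, \textbf{30}, 1693-1761, 2020.

\bibitem{LL} D. Lacker and L. Le Flem. Closed-loop convergence for mean field games with common noise. arXiv:2107.03273, 2021.

\bibitem{ll} J. M. Lasry and P. L. Lions. Mean field games. \emph{Japan J. Math.}, \textbf{2}, 229-260, 2007.

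\bibitem{my} J. Ma and J. Yong. Forward-backward stochastic differential equations and their applications. Springer-Verlag, Berlin, 1999.

\bibitem{Nu} D. Nualart. The Malliavin calculus and related topics. Second edition, Springer-Verlag, Berlin, 2006.

\bibitem{Sa} Y. Sannikov. A continuous-time version of the principal-agent problem. \emph{Rev. Econom. Stud.}, \textbf{75}, 957-984, 2008.

\bibitem{WZ} H. Wang and J. Zhang. Forward backward SDEs in weak formulation. arXiv:1712.08982, 2017.

\end{thebibliography}
\end{document}
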